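# The LASSO Is Inherently Sequential: Lower Bounds for Every Reweighting Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated ridge regression approximates the LASSO by a succession of weighted ridge problems, each solvable in polylogarithmic parallel time. This paper asks how long that succession must be. We encode any computation of $T$ steps on polylogarithmically many bits as a LASSO problem with $n=T^{3+o(1)}$ features and entries of $O(\log n)$ bits. A solution of relative accuracy $n^{-1/3}$ reveals the outcome of the computation. Hence, unless all such computations admit a polynomial parallel speed-up, every algorithm of polynomial work needs parallel time $n^{1/3-o(1)}$. The bound covers randomised reweighting rules with full access to the data, and it also holds for approximate linear programming. A second encoding shows that approximating the LASSO even within a factor $2^{\log^{1-\gamma}n}$ is P-hard under quasi-polynomial reductions.

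*Keywords:* Regression, Regularisation, Iterated ridge regression, Parallel complexity

## 1. Introduction

Ridge regression and the LASSO [2] differ only in their penalty, but they are computed very differently. Ridge regression needs one linear system. A classical way to compute the LASSO is Iterated Ridge Regression (IRR) [2, 3, 4]:

$$w_{t}=\left(X'X+\tfrac a2\,\mathrm{diag}(|w_{t-1}|)^{-1}\right)^{-1}X'y .$$

Jamil and Bouchachia [1] turn this recursion into two online algorithms, CIRR and OSLOG, which reweight once per observation. Their motivation is that a little reweighting should give the behaviour of the LASSO at the price of ridge regression.

This raises a question about reweighting in general. Is there any rule for choosing the weights under which a few rounds of ridge regression approximate the LASSO on all data? The rule might be randomised, inspect the design matrix, or solve many ridge problems in each round.

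We give a negative answer, under the assumption that general computations cannot be parallelised. Our contributions are as follows.

1. We simulate $T$ steps of a small-memory computation by a LASSO problem with $T^{3+\gamma}$ features, for any $\gamma>0$, at inverse polynomial accuracy (Theorem 1). This gives a conditional lower bound of $n^{1/3-o(1)}$ on the parallel time of the LASSO and of approximate linear programming. Interior point methods give the upper bound $\tilde O(n^{1/2})$.
2. We give a simulation that survives a very large multiplicative error (Theorem 2). It applies also to basis pursuit and to $L_1$ and $L_\infty$ regression.
3. We deduce lower bounds on the number of rounds of every reweighting scheme. The $n^{1/3-o(1)}$ bound holds even for updating an exact solution after one new observation (Section 6).

The two simulations are unconditional. The lower bounds drawn from them depend on the complexity assumptions stated below.

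Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 construct the two reductions. Section 6 draws the consequences and Section 7 concludes.

## 2. Literature review

Table 1 places our bounds next to the known algorithms. Its first two rows concern basis pursuit, the limit of the LASSO as the penalty tends to zero.

| Method | Approximation factor | Rounds of ridge regression |
|---|---|---|
| Minimum-norm least squares | $\sqrt n$ | $1$ |
| Reweighting [6], improving [5] | $1+\epsilon$ | $\tilde O(n^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ |
| Interior point methods [7, 8] | $1+1/\mathrm{poly}(n)$ | $\tilde O(n^{1/2})$ |
| Every scheme (this paper, conditional) | $1+n^{-1/3}$ | at least $n^{1/3-o(1)}$ |
| Every scheme (this paper, conditional) | $n^{c/\log\log n}$ | at least $n^{\Omega(1/\log\log n)}$ |

Table 1: Number of rounds on instances with $n$ features and entries of $O(\log n)$ bits.

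Most earlier lower bounds restrict the algorithm. Mairal and Yu [9] show that the LASSO path can have exponentially many segments. Todd and Ye [10] prove an $\Omega(n^{1/3})$ bound for a class of interior point methods. Allamigeon, Gaubert and Vandame [11] treat all self-concordant barriers, using data of very large bit length. Kornowski and Shamir [12] treat deterministic algorithms that see a matrix only through products with vectors.

For unrestricted algorithms, linear programming is P-complete [13], and so is approximating its optimal value [14]. The gate-by-gate encoding behind these results can double an error at every gate, so it requires the constraints to hold to exponential precision.

Encodings that tolerate errors come from proof systems. Kalai, Raz and Regev [15] use no-signalling proofs to reduce P to approximate linear programming with a quasi-polynomial increase in size. A public-coin verifier with small memory defines a game against nature [16], and hence a linear programme. Such verifiers were constructed by Fortnow and Lund [17] and by Goldwasser, Kalai and Rothblum [18].

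These works are the closest to ours, and the qualitative hardness of approximate linear programming is due to them. They do not control the constant in front of the verifier's logarithmic memory. That constant determines the exponent of a lower bound, which is the concern of Condon's strict P-completeness [19]. We know of no earlier bound of order $n^{1/3}$ for unrestricted algorithms at inverse polynomial accuracy. Nor do we know of an earlier hardness result for approximating $L_1$ minimisation within a large factor in parallel.

Section 4 uses the linear programme of a Markov decision process [20] and the sum-check protocol [21]. Its reuse of random seeds is similar in spirit to Ta-Shma's construction of balanced codes [22]. Section 5 uses a signed analogue of the no-signalling constraints in [15], and the idea of an authentication path [23]. Signed distributions were connected to no-signalling strategies in [24].

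## 3. Problem formulation

Logarithms are to base 2, and $X'$ is the transpose of $X$. The rows of $X$ are the examples and its columns are the features. The LASSO minimises

$$J(w)=\|y-Xw\|_2^2+a\|w\|_1,\qquad w\in\mathbb R^n. \tag{1}$$

Let $J^*$ be the minimum. An *$\alpha$-approximation* is a vector $w$ with $J(w)\le\alpha J^*$.

An instance is *bounded of size $n$* if:

- it has $n$ features and at most $n$ examples;
- all entries of $X$ and $y$ lie in $[-1,1]$;
- these entries and $a$ are rationals of $O(\log n)$ bits.

Adding zero columns does not change $J^*$, so an instance can always be padded to a larger size.

A *parallel algorithm* is a uniform family of Boolean circuits that may use random bits and succeeds with probability at least $2/3$. Its *work* is the circuit size and its *time* is the depth. A reduction is *fast* if it is deterministic, with work polynomial and time polylogarithmic in the size of its output.

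A *reweighting scheme* proceeds in rounds. In each round it chooses polynomially many weight vectors $d>0$ and centres $c$, and solves the ridge problems

$$\min_w\ \|y-Xw\|_2^2+\sum_i d_i(w_i-c_i)^2 .$$

The choices and the final output may be computed from the data and all earlier results by any parallel algorithm of polynomial work and polylogarithmic time. Numbers are kept to polynomially many bits. Linear systems can be solved with the same resources [25]. A scheme with $R\le\mathrm{poly}(n)$ rounds is therefore a parallel algorithm of polynomial work and time $R\,\mathrm{polylog}(n)$.

A *program* of width $S$ and length $T$ consists of an initial register $z^0\in\{0,1\}^S$ and $T$ instructions of the form $z_i\leftarrow 1-z_jz_l$. We write $z^t$ for the register after $t$ instructions. The program *accepts* if $z^T_1=1$ and *rejects* otherwise.

**Hypothesis H.** *There is a constant $C$ such that, for every $\beta>0$, no parallel algorithm of work $\mathrm{poly}(T)$ and time $O(T^{1-\beta})$ decides whether a program of length $T$ and width at most $\log^CT$ accepts.*

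This is a worst-case hypothesis. If it failed, iterated hashing and repeated modular squaring on numbers of polylogarithmic length would both admit polynomial parallel speed-ups. The sequential nature of these computations is the basis of time-lock puzzles and delay functions [26, 27].

Both reductions bound $J^*$ from below by the following form of weak duality.

**Lemma 1.** *If $\|X'\pi\|_\infty\le1$ and $a\|\pi\|_2^2\le1$, then $J^*\ge a(\pi'y-1/4)$.*

*Proof.* Let $e=y-Xw$. Then $\|w\|_1\ge\pi'Xw=\pi'y-\pi'e$. Also $\|e\|_2^2-a\pi'e\ge-a^2\|\pi\|_2^2/4\ge-a/4$. □

## 4. Formulation of the fine reduction

We turn a program into a game with few states, and the game into a LASSO problem. The steps are as follows.

- Lemma 2 converts a game into a LASSO problem.
- Lemma 3 merges many claims about the register into one short block. Storing the block costs about two bits for each halving of the failure probability.
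- Lemma 4 uses a queue of such blocks to verify the whole program.
- Theorem 1 counts the states. A failure probability of about $1/T$ costs about $T^2$ states in each of about $T$ layers.

A *game* has states arranged in layers $0,\dots,\ell$, with a single state $s_0$ in layer $0$. At a state $s$ outside the last layer, the prover chooses one of the available moves $\mu$. Nature then draws a state of the next layer from a distribution $P(\cdot\mid s,\mu)$. The prover wins on reaching one of the designated winning states in the last layer. It loses otherwise, and in particular when no move is available. Let $V(s)$ be its optimal probability of winning from $s$.

Take one feature for each pair $(s,\mu)$ and one example for each state $\bar s$ that is not winning. Set

$$X_{\bar s,(s,\mu)}=\mathbf 1[\bar s=s]-P(\bar s\mid s,\mu),\qquad y_{\bar s}=\mathbf 1[\bar s=s_0]. \tag{2}$$

**Lemma 2.** *Suppose that the game has at most $n$ states, and let $a=1/(n(\ell+2)^2)$.*

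1. *If $V(s_0)=1$, then $J^*\le a\ell$, and $Xw=y$ has a solution with entries in $[0,1]$.*
2. *If $V(s_0)\le1/2$, then $J^*\ge a(\ell+3/4)$, and $\|y-Xw\|_1\ge1/2$ for every $w\ge0$.*

*Proof.* For part 1, fix a strategy that always wins. Let $w_{s,\mu}$ be the probability that it visits $s$ and plays $\mu$. Conservation of probability gives $Xw=y$. Each of the first $\ell$ layers carries total weight 1, so $\|w\|_1=\ell$.

For part 2, put $\pi(s)=\ell-j+2(1-V(s))$ for a state $s$ in layer $j$. This vanishes at winning states, so

$$(X'\pi)_{s,\mu}=1-2\Big(V(s)-\sum_{\bar s}P(\bar s\mid s,\mu)V(\bar s)\Big).$$

The term in brackets lies in $[0,1]$ by the optimality of $V$. Hence $\|X'\pi\|_\infty\le1$. Moreover $\pi'y\ge\ell+1$ and $a\|\pi\|_2^2\le1$, so Lemma 1 gives the first bound.

The vector $\pi_0=1-V$ has entries in $[0,1]$, and the same calculation gives $X'\pi_0\le0$. For $w\ge0$ it follows that $\|y-Xw\|_1\ge\pi_0'(y-Xw)\ge1/2$. □

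We now fix $C\ge1$ and a rational $\gamma>0$. Throughout this section $T$ is sufficiently large, and implied constants depend only on $C$ and $\gamma$. Choose:

- $m=\lceil2C\rceil$ and $h=\lceil\sqrt{\log T}\rceil$;
- a constant integer $r>m+2$ with $2r/(r-m-2)<2+\gamma$;
- a prime $q$ with $\log^rT\le q=O(\log^rT)$;
- the least integer $k$ with $q^{(r-m-2)k}\ge T\log^2T$.

Then $k\le\log T$.

Let $\mathbb F$ be the field with $q$ elements, and let $\Omega=\{0,\dots,h-1\}\subset\mathbb F$. Since $h^m\ge\log^CT$, we can index the register by $\Omega^m$, padding it with zeros. For $z\in\mathbb F^{\Omega^m}$, let $\tilde z$ be the polynomial of degree less than $h$ in each of $m$ variables that agrees with $z$ on $\Omega^m$. For each $p\in\mathbb F^m$, the value $\tilde z(p)$ is linear in $z$.

A *claim* is a pair $(\lambda,u)$ with $\lambda\in\mathbb F^{\Omega^m}$ and $u\in\mathbb F$. It is true of $z$ if $\lambda'z=u$.

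Let $\mathcal I$ be the family of subsets $I=\{i_0<i_1<\dots<i_m\}$ of $\{1,\dots,r\}$. Number them by $N(I)\in\{0,\dots,|\mathcal I|-1\}$. Given seeds $\rho\in\mathbb F^r$, put $p_I=(\rho_{i_1},\dots,\rho_{i_m})$. A *block* is a pair $(\rho,v)\in\mathbb F^r\times\mathbb F^r$. It stands for the $r$ claims

$$\sum_{I:\ \max I<j}\rho_j^{N(I)}\,\tilde z(p_I)=v_j,\qquad j=1,\dots,r. \tag{3}$$

A block is true if all of its claims are true.

Protocol 1 runs one sum-check for each $I\in\mathcal I$, all on the same $r$ seeds. The purpose of the sharing is that a cheating prover must be lucky on almost every seed.

**Protocol 1: Merging the claims $(\lambda_c,u_c)$, $c=0,\dots,K-1$, into a block**

For $j=1,\dots,r$:

1. For every $I$ with $j\in\{i_1,\dots,i_m\}$, the prover names a univariate polynomial $g_I$ of degree at most $2h-2$ with $\sum_{\xi\in\Omega}g_I(\xi)=u_I$.
2. For every $I$ with $i_m=j-1$, the prover names $f_I\in\mathbb F$ with $\tilde\lambda_I(p_I)f_I=u_I$.
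3. Nature draws $\rho_j$ uniformly from $\mathbb F$.
4. For every $I$ of step 1, set $u_I\leftarrow g_I(\rho_j)$ and discard $g_I$.
5. For every $I$ with $i_0=j$, set $\lambda_I=\sum_c\rho_j^{\,c}\lambda_c$ and $u_I=\sum_c\rho_j^{\,c}u_c$.

Output the block $(\rho,v)$ with $v_j=\sum_{I:\max I<j}\rho_j^{N(I)}f_I$.

**Lemma 3.** *Fix $z$ and let $K\le kr+3$. If all input claims are true, the prover can always complete Protocol 1 with a true block. If some input claim is false, then under every strategy the protocol ends with a true block with probability at most $q^{-(r-m-2)}$.*

*Proof.* For $I\in\mathcal I$ and $1\le b\le m$, define

$$G_{I,b}(\xi)=\sum_{\omega\in\Omega^{m-b}}(\tilde\lambda_I\tilde z)(\rho_{i_1},\dots,\rho_{i_{b-1}},\xi,\omega).$$

This polynomial has degree at most $2h-2$ and is determined before $\rho_{i_b}$ is drawn. It satisfies

$$\sum_{\xi\in\Omega}G_{I,1}(\xi)=\lambda_I'z,\qquad \sum_{\xi\in\Omega}G_{I,b+1}(\xi)=G_{I,b}(\rho_{i_b}),\qquad G_{I,m}(\rho_{i_m})=\tilde\lambda_I(p_I)\tilde z(p_I). \tag{4}$$

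If all input claims are true, the prover names $g_I=G_{I,b}$ when $j=i_b$, and later names $f_I=\tilde z(p_I)$. These moves are legal by (4), and the output block is true.

Now suppose that some input claim is false. The following polynomials in $\xi$ are determined before $\rho_j$ is drawn:

- (a) $\sum_c\xi^c(u_c-\lambda_c'z)$;
- (b) $g_I-G_{I,b}$, for every $I$ and $b\ge1$ with $i_b=j$;
- (c) $\sum_{I:\max I<j}\xi^{N(I)}(f_I-\tilde z(p_I))$.

Call $j$ *bad* if $\rho_j$ is a root of a non-zero polynomial in this list, and *good* otherwise. The number of such roots is at most $D=kr+3+2h\,2^r=O(\log T)$. Given the past, $j$ is therefore bad with probability at most $D/q$.

Suppose that the protocol is completed and that $m+2$ indices $i_0<\dots<i_m<j$ are good. Put $I=\{i_0,\dots,i_m\}$. Polynomial (a) is non-zero and $i_0$ is good, so initially $u_I\ne\lambda_I'z$.

By (4), the polynomial named at index $i_1$ differs from $G_{I,1}$. Since $i_1$ is good, the new value of $u_I$ differs from $G_{I,1}(\rho_{i_1})$. Repeating this argument at $i_2,\dots,i_m$ gives $u_I\ne\tilde\lambda_I(p_I)\tilde z(p_I)$ at the end, and so $f_I\neq\tilde z(p_I)$.

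Polynomial (c) at index $j$ is then non-zero. Since $j$ is good, the $j$th claim in (3) is false.

A true block thus requires at least $r-m-1$ bad indices. This has probability at most $2^r(D/q)^{r-m-1}$, and $2^rD^{r-m-1}\le q$ for large $T$. □

The game runs through the program backwards. Its memory holds a queue of at most $k$ blocks and at most three *cell claims* of the form $z_i=b_i$. Blocks are replaced one at a time, so that a full old queue and a full new queue are never stored together.

**Protocol 2: The game for a program**

Start with an empty queue and the cell claim $z_1=1$. For $t=T,T-1,\dots,0$, with all claims referring to $z^t$:

1. Repeat $k$ times: apply Protocol 1 to all claims in memory, append the resulting block, and delete the oldest block if the queue holds more than $k$.
2. Delete the cell claims.
3. If $t\ge1$, let instruction $t$ be $z_i\leftarrow1-z_jz_l$. The prover names bits $b_i,b_j,b_l$, which become cell claims about $z^{t-1}$. Replace every claim $(\lambda,v)$ in the queue by $(\lambda,\ v-\lambda_i(1-b_jb_l-b_i))$.

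The prover wins if all claims in the final queue are true of $z^0$.

**Lemma 4.** *If the program accepts, then $V(s_0)=1$. If it rejects, then $V(s_0)\le1/2$.*

*Proof.* If the bits named in step 3 are correct, each updated claim is true of $z^{t-1}$ exactly when the old claim was true of $z^t$. Together with Lemma 3, this proves the first statement.

Suppose that the program rejects, and consider a play that the prover wins. Number the merges $1,\dots,(T+1)k$. By "after a merge" we mean after the deletions that follow it, including step 2 where applicable. Let $\nu$ be the first merge after which every claim in memory is true. The initial claim is false and is kept for $k$ merges, so $\nu\ge k$.

Step 3 either preserves all truth values or introduces a false cell claim. Hence every merge up to and including $\nu$ starts with a false claim in memory.

Each of the merges $\nu-k+1,\dots,\nu$ must have output a true block. To see this, suppose that one of them, $\nu_1$, output a false block. This block is still in the queue after merge $\nu$, and it is true by then. So an incorrect bit was named in an execution of step 3 that followed some merge $\nu_2$ with $\nu_1\le\nu_2<\nu$. The resulting false cell claim is deleted only after merge $\nu_2+k>\nu$. This contradicts the choice of $\nu$.

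A win therefore requires $k$ consecutive merges that each start with a false claim and output a true block. By Lemma 3 and a union bound, the probability of this is at most

$$(T+1)k\,q^{-(r-m-2)k}\le\frac{(T+1)\log T}{T\log^2T}\le\frac12. \qquad\square$$

**Theorem 1.** *For every $C\ge1$ and rational $\gamma>0$ there is a fast reduction with the following property. It maps a program of sufficiently large length $T$ and width at most $\log^CT$ to a bounded instance of size $n=\lceil T^{3+\gamma}\rceil$ and a number $\theta>0$, such that:*

1. *if the program accepts, then $J^*\le\theta$, and $Xw=y$ for some $w\in[0,1]^n$;*
2. *if the program rejects, then $J^*>(1+n^{-1/3})\theta$, and $\|y-Xw\|_1\ge1/2$ for all $w\ge0$.*

*Exactly one example has a non-zero label.*

*Proof.* Regard Protocol 2 as a game with one layer for each seed drawn and one for each execution of step 3. Then $\ell=(T+1)kr+T=O(T\log T)$.

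A state records its layer, the queue, at most three bits, and the seeds and values $u_I,f_I$ of the current merge. The coefficient vectors $\lambda$ are functions of the layer and the stored seeds, so they need no storage.

Apart from the layer and the queue, a state and a move together consist of $O(h)$ field elements. These take $q^{O(h)}=T^{o(1)}$ values. By the minimality of $k$, the number of possible queues in a layer is at most

$$q^{2rk}\le\left(q^{r}\,T\log^2T\right)^{2r/(r-m-2)}=T^{2r/(r-m-2)+o(1)}.$$

Multiplying by $\ell+1$ and using the choice of $r$, there are at most $n$ states and at most $n$ pairs $(s,\mu)$.

Transition probabilities are multiples of $1/q$, so (2) is a bounded instance after padding. Legality of a move, a transition probability and the winning condition can each be computed in $\mathrm{polylog}(T)$ steps from one instruction or from $z^0$. All these computations can run in parallel, so the reduction is fast.

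Put $\theta=a\ell$ and apply Lemmas 2 and 4. The gap is as stated, because $n^{1/3}\ge T^{1+\gamma/3}>4\ell/3$. □

**Remark 1.** A single sum-check stores $m$ seeds and fails if any one of them is bad. Using it in place of Protocol 1 would make the exponent of $T$ grow with $C$. Sharing the seeds is what makes the exponent 3 for every $C$.

## 5. Formulation of the coarse reduction

The instances of Section 4 have a small gap, because negative weights can cancel a false claim cheaply. We now impose constraints under which cancellation is expensive.

- Lemma 5 converts a chain of linked hashes into a LASSO problem with a large gap.
- Lemma 6 shows that such a chain can expose any cell of the register.
- Theorem 2 uses exposed cells to execute instructions.

In this section $m\ge1$ is any integer, $q$ is any prime and $\mathbb F$ is the field with $q$ elements. A *reversible program* acts on a register $z\in\mathbb F^{\{0,1\}^m}$. Its instructions have the form

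$$z_l\leftarrow z_l+g(z_i,z_j),\qquad l\notin\{i,j\},\qquad g\in\{\pm z_i,\ \pm(1-z_iz_j)\}.$$

It accepts if a designated output cell finally equals 1. Here $\tilde z$ denotes the multilinear extension of $z$.

A *hash* $H$ has a finite seed set $R$, a finite value set $U$, and a map $H_\rho$ from initial registers to $U$ for each $\rho\in R$. We say that $H$ *refines* a hash $\bar H$ if:

- the seeds of $\bar H$ are the pairs $(\rho,\sigma)\in R\times\Sigma$, where $|\Sigma|\in\{1,q\}$;
- $\bar H_{\rho,\sigma}=\phi_{\rho,\sigma}\circ H_\rho$ for given maps $\phi_{\rho,\sigma}$;
- for all $\rho$ and all distinct $u_1,u_2\in U$, a uniform $\sigma$ satisfies

$$\Pr\left[\phi_{\rho,\sigma}(u_1)=\phi_{\rho,\sigma}(u_2)\right]\le1/q. \tag{5}$$

Two hashes are *linked* if one refines the other.

Let $H^1,\dots,H^\ell$ be a chain in which consecutive hashes are linked. Fix an initial register $z^0$ and a set $B$ of values of $H^\ell$. Take one feature $w^j_{\rho,u}$ for each seed $\rho$ and value $u$ of each $H^j$. The examples are the following linear equations:

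$$w^1_{\rho,u}=\frac{\mathbf 1[u=H^1_\rho(z^0)]}{|R^1|},\qquad\qquad w^\ell_{\rho,u}=0\quad(u\notin B), \tag{6}$$

and, for each link in which $H^j$ refines its neighbour $H^{\bar\jmath}$,

$$w^{\bar\jmath}_{(\rho,\sigma),\bar u}-\frac1{|\Sigma|}\sum_{u:\ \phi_{\rho,\sigma}(u)=\bar u}w^j_{\rho,u}=0\qquad\text{for all }\rho,\sigma,\bar u. \tag{7}$$

There are at most twice as many examples as features.

**Lemma 5.** *Suppose that there are at most $n$ examples, and let $a=4/(nq^2)$. If $H^\ell_\rho(z^0)\in B$ for all $\rho$, then $J^*\le a\ell$. If $H^\ell_\rho(z^0)\notin B$ for all $\rho$, then $J^*\ge aq/3$.*

*Proof.* In the first case, the vector $w^j_{\rho,u}=\mathbf 1[u=H^j_\rho(z^0)]/|R^j|$ satisfies (6) and (7), and $\|w\|_1=\ell$.

In the second case, let $\Phi_j(w)=\sum_\rho w^j_{\rho,H^j_\rho(z^0)}$ be the signed weight on the true values of $H^j$. Sum the left-hand sides of (7) over all $(\rho,\sigma)$, taking the true value $\bar u$ each time. The result is

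$$\Phi_{\bar\jmath}(w)-\sum_{\rho,u}\Pr\left[\phi_{\rho,\sigma}(u)=\phi_{\rho,\sigma}(H^j_\rho(z^0))\right]w^j_{\rho,u}.$$

By (5), this differs from $\Phi_{\bar\jmath}(w)-\Phi_j(w)$ by a linear form in $w^j$ whose coefficients are at most $1/q$ in absolute value.

The form $\Phi_1$ is a sum of rows of (6) whose labels add up to 1. The form $\Phi_\ell$ is a sum of rows of (6) with label 0. Combine all these rows according to the identity

$$\Phi_1+\sum_{j<\ell}(\Phi_{j+1}-\Phi_j)-\Phi_\ell=0.$$

This gives a vector $\pi_0$ with entries in $\{0,\pm1\}$ and $\pi_0'y=1$. Each hash lies in at most two links, so $\|X'\pi_0\|_\infty\le2/q$. Lemma 1 with $\pi=q\pi_0/2$ gives $J^*\ge a(q/2-1/4)\ge aq/3$. □

In the next lemma $z$ is the register at any fixed time, viewed as a function of the initial register.

**Lemma 6.** *Let $e$ be empty or one cell of $z$, and let $i\in\{0,1\}^m$. The hashes $(\tilde z(p),e)$ and $(\tilde z(p),e,z_i)$, both with seed $p\in\mathbb F^m$, are joined by $4m+1$ links. Every hash on the way has at most $q^m$ seeds and $q^{2m+2}$ values.*

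*Proof.* Define

$$c_b=\tilde z(i_1,\dots,i_b,p_{b+1},\dots,p_m),\qquad d_b=\tilde z(i_1,\dots,i_{b-1},1-i_b,p_{b+1},\dots,p_m).$$

For $0\le b\le m$, let $A_b(e)$ be the hash with seed $p$ and value $(d_1,\dots,d_b,c_b,e)$. Thus $A_0(e)=(\tilde z(p),e)$.

Let $1\le b\le m$. The entries $d_1,\dots,d_{b-1},c_{b-1}$ are affine functions of $p_b$. Let $M_b(e)$ be the hash whose seed is $p$ without $p_b$, and whose value consists of these $b$ affine functions together with $e$.

Distinct affine functions agree at no more than one point. Hence evaluation at $\sigma=p_b$ shows that $M_b(e)$ refines $A_{b-1}(e)$.

The hash $M_b(e)$ also refines $A_b(e)$. For this, evaluate $d_1,\dots,d_{b-1}$ at $p_b$, and evaluate $c_{b-1}$ at $1-i_b$ and at $i_b$. The last two values are $d_b$ and $c_b$, and they determine the function $c_{b-1}$. So (5) holds again.

This joins $A_0(e)$ to $A_m(e)$ by $2m$ links. Since $c_m=z_i$, copying that entry is an injective map that links $A_m(e)$ to $A_m(e,z_i)$. The same construction with $(e,z_i)$ in place of $e$, read backwards, leads to $A_0(e,z_i)$. No value has more than $2m+2$ field elements. □

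**Theorem 2.** *There is a fast reduction that maps a reversible program of length $T\ge1$ on $2^m$ cells over $\mathbb F$ to a bounded instance of size $n=54mTq^{3m+2}$ and a number $\theta>0$, such that:*

1. *if the program accepts, then $J^*\le\theta$;*
2. *if the program rejects, then $J^*\ge\dfrac{q}{81mT}\,\theta$.*

*The matrix $X$ does not depend on the initial register.*

*Proof.* Start with the hash $\tilde z^0(p)$. Suppose that instruction $t$ is $z_l\leftarrow z_l+g(z_i,z_j)$. Two applications of Lemma 6 lead from $\tilde z^{t-1}(p)$ to $(\tilde z^{t-1}(p),z_i,z_j)$.

Let $\chi_l$ be the multilinear extension of the indicator of cell $l$. The instruction leaves $z_i$ and $z_j$ unchanged, and

$$\tilde z^t(p)=\tilde z^{t-1}(p)+\chi_l(p)\,g(z_i,z_j).$$

For each $p$ this defines a bijection of $\mathbb F^3$, and hence a link to $(\tilde z^t(p),z_i,z_j)$. Two applications of Lemma 6 to $z^t$, read backwards, lead on to $\tilde z^t(p)$.

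After the last instruction, expose the output cell by Lemma 6. Let $B$ be the set of values in which this cell equals 1.

The chain has $\ell=T(16m+5)+4m+2\le27mT$ hashes, and each contributes at most $q^{3m+2}$ features. So there are at most $n$ examples and at most $n$ features. The entries of (6) and (7) require only the explicit maps $\phi$ and the values of $\tilde z^0$. The reduction is therefore fast, and $z^0$ affects only the labels. Put $\theta=a\ell$ and apply Lemma 5. □

**Remark 2.** Append the columns $(2/q)\mathbf I$ to $X$, so that $Xw=y$ is always solvable. The vectors $w$ and $\pi$ of Lemma 5 show that $\min\{\|w\|_1:Xw=y\}$ is at most $\ell$ in the first case and at least $q/2$ in the second. Parametrising the solutions of $Xw=y$ turns this into an $L_1$ regression problem. By duality, its reciprocal is the $L_\infty$ regression value $\min\{\|X'\pi\|_\infty:\pi'y=1\}$. The same gap thus holds for basis pursuit and for $L_1$ and $L_\infty$ regression.

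## 6. Consequences for reweighted ridge regression

Given a vector $w$, the value $J(w)$ can be computed with polynomial work in polylogarithmic time. A sufficiently good approximation therefore distinguishes the two cases of Theorem 1 or Theorem 2.

**Corollary 1.** *Assume Hypothesis H and let $0<\beta<1/3$. No parallel algorithm of polynomial work and time $O(n^{1/3-\beta})$ performs either of the following tasks on all bounded instances:*

1. *computing a $(1+n^{-1/3})$-approximation of the LASSO;*
2. *distinguishing the case that $Xw=y$ for some $w\in[0,1]^n$ from the case that $\|y-Xw\|_1\ge1/2$ for all $w\ge0$.*

*Proof.* Apply Theorem 1 with a rational $\gamma\le\beta$. Since $(3+\gamma)(1/3-\beta)<1-2\beta$, such an algorithm would decide programs in time $O(T^{1-2\beta})$ with polynomial work. □

**Corollary 2.**

1. *Let $\gamma>0$. Suppose that a parallel algorithm of polynomial work and polylogarithmic time computes a $2^{\log^{1-\gamma}n}$-approximation of the LASSO on bounded instances. Then every problem in P has a parallel algorithm of quasi-polynomial work and polylogarithmic time.*
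2. *Under Hypothesis H there is $c>0$ such that no parallel algorithm of polynomial work and time $O(n^{c/\log\log n})$ computes an $n^{c/\log\log n}$-approximation on bounded instances.*

*Proof.* For part 1, take a NAND circuit of size $T$ and give each input and gate its own cell. This yields a reversible program of length at most $T$ with $m=O(\log T)$.

Choose an integer $K\ge2$ with $K/(K+1)>1-\gamma$, and a prime $q$ with $\log q=\Theta(\log^KT)$. In Theorem 2 we then have $\log n=O(\log^{K+1}T)$. The gap is $2^{\Omega(\log^KT)}$, which exceeds $2^{\log^{1-\gamma}n}$ for large $T$. Since circuit evaluation is P-complete, part 1 follows.

For part 2, we make a program of width $S\le\log^CT$ reversible by Bennett's recursion [28]. Given a block of $S$ cells holding $z^t$, one can add $z^{t+1}$ to another block with $S$ instructions. To advance by $2^{j+1}$ steps, do three things:

- advance by $2^j$ steps into a zero scratch block;
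- advance by $2^j$ steps from the scratch block into the target;
- undo the first stage.

Pad $T$ to a power of two with idle steps. The result has $O(S\log T)$ cells and length $S\,3^{\lceil\log T\rceil}\le T^2$ for large $T$. In particular $m=O(\log\log T)$.

Take a prime $q\in[T^4,2T^4]$. The gap in Theorem 2 exceeds $T$, and $T\le n\le T^{c_1\log\log T}$ for a constant $c_1$ depending on $C$. With $c=1/(2c_1)$ we have $n^{c/\log\log n}\le\sqrt T$. The assumed algorithm would thus decide programs in time $O(\sqrt T)$ with work $\mathrm{poly}(n)=T^{O(\log\log T)}$. □

That work is slightly more than polynomial in $T$. Part 2 is therefore proved under, and should be read with, the correspondingly stronger form of Hypothesis H in which work $T^{O(\log\log T)}$ is allowed. We call this form **Hypothesis H⁺**; the last row of Table 1 refers to it. It is supported by the same examples as Hypothesis H. Corollary 1 needs only Hypothesis H as stated in Section 3.

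**Corollary 3.** *Under Hypothesis H, no reweighting scheme computes a $(1+n^{-1/3})$-approximation of the LASSO in $O(n^{1/3-\beta})$ rounds, for any $0<\beta<1/3$. This remains true if the scheme is given the exact solution for all examples but the last. Under Hypothesis H⁺, there is $c>0$ such that no scheme computes an $n^{c/\log\log n}$-approximation in $n^{c/\log\log n}$ rounds.*

*Proof.* A round takes polylogarithmic parallel time. So Corollaries 1 and 2 apply after decreasing $\beta$ and $c$.

For the statement about the last example, place the example with non-zero label last in Theorem 1. Before it arrives all labels are zero, and the exact solution is $w=0$. Supplying this solution gives the scheme no information. □

**Remark 3.** IRR and the SLOG iteration [4], run to polynomial precision, are reweighting schemes. So is the update that CIRR or OSLOG [1] performs at a single trial. Corollary 3 shows that their worst-case distance from the LASSO objective cannot be removed by a better weight formula or by a few more ridge steps per trial. It makes no statement about their cumulative prediction loss or about typical data.

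## 7. Conclusions

Ridge regression can be parallelised almost completely, whereas even an approximate LASSO solution can encode a long sequential computation. Under Hypothesis H, the parallel time of the LASSO and of linear programming at inverse polynomial accuracy lies between $n^{1/3-o(1)}$ and $\tilde O(n^{1/2})$. The lower bound holds for every algorithm of polynomial work. Large approximation factors do not restore polylogarithmic time, unless all of P can be parallelised with quasi-polynomial work.

Three questions remain open. The first is the true exponent between $1/3$ and $1/2$. The second is whether a constant-factor approximation already needs parallel time $n^{\Omega(1)}$. The third is whether Theorem 1 extends from polylogarithmic width to width $T^{o(1)}$.
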